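# A Crossing Calculus for Sharp Bounds on Path-Specific Effects with Recanting Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

The potential outcomes calculus decides which conditional path-specific distributions are identified. It stops at a recanting witness, a variable whose values under several treatment levels enter the effect together. We determine exactly what a dose–response experiment reveals about the joint law of these values when each unit's response is monotone or has bounded slope. We give three rules for bounding cross-world probabilities and prove them complete: a joint law is attainable if and only if it violates none of the derived bounds. For each reference dose, a single population attains all the bounds at once. From this we obtain the exact identified set of path-specific distributions in which the dose depends on the first two edges of a path. This class includes natural effects under exposure-induced confounding. We also obtain sharp bounds on every path-specific effect conditional on an individual's record, in any monotone DAG model.

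## 1 Introduction

Malinsky, Shpitser and Richardson [14] represented path-specific counterfactuals as interventions in an extended graph, and used a calculus of potential outcomes to identify their conditional distributions. The representation requires each variable to respond to a single setting of its parents. The familiar exception is a variable $L$ that is affected by treatment and confounds a mediator $M$ and an outcome $Y$. The natural direct effect then involves both $L(a)$ and $L(a')$, and $L$ is called a recanting witness [2, 23].

One response is to change the estimand [7, 17]. Another is to assume something about the pair $(L(a),L(a'))$, such as independence [21] or monotonicity of a binary $L$ [24]. A third is to bound the effect over all couplings of the pair [18, 22]. Bounds of this last kind need not narrow as $a$ approaches $a'$, because they allow a small change of dose to rearrange the whole population.

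Such behavior is often implausible, and monotone response [15] and bounded slope [13] are standard ways to exclude it. Under either assumption, doses that do not occur in the estimand become informative, since units must pass through the observed distribution of $L$ at every intermediate dose. The unknown is then a law on curves with a prescribed marginal at every dose. We solve this problem for a real-valued $L$.

* For a mechanism with any number of parents, the sharp bound on a cross-world threshold event is a shortest-path distance (Theorem 1).
* For a scalar dose, these bounds describe every attainable joint law, and for each reference dose one population attains them all (Theorem 2, the main result). In any dose–response experiment, this replaces the Fréchet–Hoeffding lower bound used to study effect heterogeneity [10].
* These results give exact identified sets for marginal and conditional path-specific effects (Theorems 3 and 4). Under a weaker independence assumption and a bound on how fast ranks change, they cover every path-specific effect in every DAG (Theorem 5).

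The closest results we know concern two doses. Arnold, Molchanov and Ziegel [1] and Nutz and Wang [19] found the least concordant coupling subject to $L(a')\le L(a)$. Zhang, Geng, Li and Ding [28] bounded ordinal probabilities of necessity under that restriction. General polynomial programs apply to finite models [8, 27], but they enumerate response functions.

Several ideas come from other fields. Laws on curves with prescribed marginals are Brenier's generalized flows [5]. Our main lemma is a version for measures of the subword property of the Bruhat order [4], and of its connection with min-plus products [26]. The role of planarity resembles its role in the Okamura–Seymour theorem [20].

We first introduce the models and restrictions. We then state the calculus and its completeness, and apply it to path-specific effects (PSEs) and conditional PSEs. Longer proofs are in the Supplement.

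## 2 Potential Outcomes, Causal Models and Response Restrictions

Let $\mathcal G$ be an acyclic directed mixed graph with a treatment $A$ and further vertices $V=\{V_1,\dots,V_k\}$ in topological order. We regard $A$ as a fixed vertex. The *data* are the laws $p(V(t))$ for doses $t\in T$, obtained for instance by randomization.

The one-step-ahead potential outcomes are $V_i(x)=f_i(x,\epsilon_i)$, where $x$ is a value of the parents and $f_i$ is measurable. In the *functional model*, the errors of two disjoint vertex sets are independent whenever no bidirected edge joins them. A *district* is a bidirected-connected component. The *identified set* of a quantity is the set of its values over all models that obey the stated restrictions and reproduce the data. We assume that such a model exists.

We first study one real-valued mechanism, written $L(t)$, where $t$ ranges over an arbitrary set $T$. Let $d:T\times T\to(-\infty,\infty]$ vanish on the diagonal and obey the triangle inequality. A response curve is *admissible* if

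$$L(t)-L(s)\le d(s,t)\qquad\text{for all }s,t\in T. \tag{1}$$

This covers monotonicity and Lipschitz conditions in any number of parents. For a scalar dose, we consider two cases.

* **(S)** $T$ is a compact interval and $\alpha(t-s)\le L(t)-L(s)\le\beta(t-s)$ for $s<t$, where $\alpha<\beta$ are real.
* **(M)** $T\subset\mathbb R$ is finite and $L(s)\le L(t)$ for $s<t$.

Transforming the dose and the response turns (S) into a bound on elasticities, or on changes of rank.

A *point* is a pair $\xi=(t,x)\in T\times\mathbb R$. It stands for the event $E_\xi=\{L(t)\le x\}$, whose probability $F(\xi)$ is known. We add points $\bot$ and $\top$ for the impossible and certain events, and identify them with $(t,-\infty)$ and $(t,\infty)$. Write

$$(s,x)\preceq(t,y)\quad\text{if}\quad y\ge x+d(s,t),$$

and put $\bot\preceq\xi\preceq\top$ for all $\xi$. Thus $\xi\preceq\eta$ implies $E_\xi\subseteq E_\eta$.

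A *population* is a random admissible curve with marginals $F$. No smoothness of $F$ is assumed, and atoms are allowed.

**Proposition 1 (compatibility).** *A population exists if and only if $\xi\preceq\eta$ implies $F(\xi)\le F(\eta)$.*

*Proof:* Necessity is immediate. Conversely, the condition gives $Q_t\le Q_s+d(s,t)$ for the quantile functions $Q_t$ of $F(t,\cdot)$. Take $L(t)=Q_t(U)$ with $U$ uniform. □

We assume this condition, and call the population just constructed *rank preserving*.

## 3 A Crossing Calculus

For $\xi=(s,x)$ and $\eta=(t,y)$, define the *crossing probability*

$$c(\xi,\eta)=P(E_\xi\setminus E_\eta)=P(L(s)\le x,\ L(t)>y).$$

The calculus has three rules:

$$
\begin{aligned}
1:\ \ & c(\xi,\eta)=0 &&\text{if }\xi\preceq\eta,\\
2:\ \ & c(\xi,\eta)=F(\xi)-F(\eta) &&\text{if }\eta\preceq\xi,\\
3:\ \ & c(\xi,\zeta)\le c(\xi,\eta)+c(\eta,\zeta).
\end{aligned}
$$

A *route* from $\xi$ to $\eta$ is a finite sequence $\xi=\xi_0,\dots,\xi_m=\eta$ in which consecutive points are comparable under $\preceq$. Put

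$$\rho(\xi,\eta)=\inf_{\text{routes}}\ \sum_{i<m}\big(F(\xi_i)-F(\xi_{i+1})\big)^+ . \tag{2}$$

This is a function of the data, and it obeys the triangle inequality.

**Proposition 2 (soundness).** *Every population satisfies the three rules, and hence $c\le\rho$.*

*Proof:* Rules 1 and 2 follow from inclusion of events. Rule 3 follows from $E_\xi\setminus E_\zeta\subseteq(E_\xi\setminus E_\eta)\cup(E_\eta\setminus E_\zeta)$. □

Our first completeness result concerns one subgroup at a time. Fix $s\in T$ and a Borel set $S$, and put $G(x)=P(L(s)\in S,\ L(s)\le x)$. Following McShane's extension formula [16], define

$$G^-(\eta)=\sup_x\{G(x)-\rho((s,x),\eta)\},\qquad G^+(\eta)=\inf_x\{G(x)+\rho(\eta,(s,x))\}, \tag{3}$$

where $x$ ranges over $[-\infty,\infty]$.

**Theorem 1.** *For any $T$ and $d$, every population satisfies*

$$G^-(\eta)\le P(\{L(s)\in S\}\cap E_\eta)\le G^+(\eta).$$

*Each side is attained for all $\eta$ by a single population. In particular, every bound $c(\xi,\eta)\le\rho(\xi,\eta)$ is attained.*

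*Proof:* Intersecting $E_\xi$ and $E_\eta$ with a third event leaves the difference of their probabilities at most $c(\xi,\eta)$. This proves the bounds. Taking $x=y$ in (3) then shows that $G^\pm(s,y)=G(y)$, including at $y=\pm\infty$.

Let $H$ be $G^-$ or $G^+$. The triangle inequality gives $H(\xi)-H(\eta)\le\rho(\xi,\eta)$. Hence, for $\xi\preceq\eta$,

$$0\le H(\eta)-H(\xi)\le F(\eta)-F(\xi).$$

Thus $H(t,\cdot)$ and $(F-H)(t,\cdot)$ are distribution functions of measures of masses $G(\infty)$ and $1-G(\infty)$, and both families respect $\preceq$. Normalize each nonzero family, apply Proposition 1, and mix the results with these masses. The mixture has marginals $F$. Its first component is exactly the subgroup $\{L(s)\in S\}$, because $H(s,\cdot)=G$.

For the last claim, let $\xi=(s,x)$ and $S=(-\infty,x]$. The triangle inequality reduces (3) to $G^-(\eta)=F(\xi)-\rho(\xi,\eta)$. □

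Bounds that are individually sharp need not describe an identified set, since there may be constraints that tie different crossing probabilities together. For a scalar dose, the next theorem shows that the only further requirement is to be a probability law with the given marginals.

**Theorem 2 (completeness).** *Assume (S) or (M).*

*(a) Let $t_1<\dots<t_m$ be doses, and let $\nu$ be a law of $(X_1,\dots,X_m)$ with marginals $F(t_i,\cdot)$. Some population has $(L(t_1),\dots,L(t_m))\sim\nu$ if and only if*

$$\nu(X_i\le x,\ X_{i+1}>y)\le\rho\big((t_i,x),(t_{i+1},y)\big)\qquad\text{for all }i<m\text{ and }x,y\in\mathbb R. \tag{4}$$

*(b) For each dose $s$, there is one population in which $c((s,x),\eta)=\rho((s,x),\eta)$ for all $x$ and all points $\eta$.*

It follows that

$$\Lambda_{st}(x,y)=F(s,x)-\rho((s,x),(t,y))$$

is itself a distribution function. The identified set of the law of $(L(s),L(t))$ consists of exactly those distribution functions $H$ with

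$$\Lambda_{st}(x,y)\le H(x,y)\le\min\{F(s,x),F(t,y)\}. \tag{5}$$

The proof, given in the Supplement, sweeps across the dose–response plane in small steps. Each step allows units to be rearranged freely within certain blocks of ranks. Reversing their original order within each block produces the extremal population. Sorting within blocks, backwards from the last dose, produces any other law in (5).

Intermediate doses can decide identification. Assume (M) with doses $0,1,2$ and states $0,1,2$. Let the laws at doses $0$ and $2$ be $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. Every coupling of these two laws is monotone, so they only give $P(L(0)=0,L(2)=2)\in[0,\frac12]$. If the middle law is $(\frac12,0,\frac12)$, the route $(0,0),(1,0),(1,1),(2,1)$ has cost zero, and the probability is identified as zero.

Part (b) does not hold for every restriction (1). Take two doses, uniform laws on $\{0,1,2\}$, and $|L(1)-L(0)|\le1$. Each of $c((0,0),(1,0))$ and $c((0,1),(1,1))$ can equal $\frac13$. Their sum, however, is the probability of starting in state $1$ and leaving it, which is at most $\frac13$.

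For uniform marginals, the extremal law has a closed form. It is one of Ferguson's copulas [9].

**Proposition 3.** *Assume (S) with $T=[0,\theta]$, slopes in $[-1,1]$, and all marginals uniform on $[0,1]$. Then on $[0,1]^2$, $\Lambda_{0\theta}$ equals*

$$C_\theta(x,y)=\min\Big\{x,\ y,\ \max\big\{0,\ \tfrac{x+y-\theta}2,\ x+y-1\big\}\Big\}.$$

*Proof:* If $|x-y|\ge\theta$, the endpoints are comparable and $\Lambda_{0\theta}=\min\{x,y\}$. Otherwise, use the three routes through $\bot$, through $\top$, and through $(\frac{x-y+\theta}2,\frac{x+y-\theta}2)$. In either case $\Lambda_{0\theta}\ge C_\theta$.

For equality, let $U$ be uniform on $[0,2]$, and let $L(t)$ be the distance from $U+\min\{t,1\}$ to $2\mathbb Z$. This is a population. The probability $P(L(0)\le x,L(\theta)\le y)$ is half the overlap of two arcs on a circle of length two. The arcs have half-lengths $x$ and $y$, and their centers are $\min\{\theta,1\}$ apart. Half their overlap is $C_\theta(x,y)$. □

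## 4 Path-Specific Effects and Two-Edge Interventions

An intervention in the extended graph of [14] lets the dose depend on the first edge of a causal path. We now let it depend on the first two.

Fix a set $V^*\subseteq V$ that contains all non-treatment parents of its members. Give each child $V_j\in V^*$ of $A$ a finite nonempty set $T_j$ of doses. That vertex has one *version* for each dose in $T_j$, and every other vertex has a single version. For each directed edge within $V^*$, specify which version of its tail it carries. Define recursively

$$Z_j=\big(f_j(t,X_j,\epsilon_j)\big)_{t\in T_j},$$

where $X_j$ lists the versions carried into $V_j$. The dose is omitted if $V_j$ is not a child of $A$. We call this a *two-edge intervention*, and call $V_j$ a *witness* if $|T_j|>1$.

In the complete DAG on $A,L,M,Y$, every path-specific counterfactual

$$Y\big(a_1,L(a_2),M(a_3,L(a_4))\big)$$

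has this form. We make the following assumptions.

* **(A1)** No witness has a bidirected edge. In every other district $D$ of $\mathcal G_{V^*}$, the children of $A$ use a common dose $t_D$, and all edges from a given witness into $D$ carry the same version.
* **(A2)** Witnesses are real-valued, other variables have finite state spaces, and all the laws $p(V(t))$ are equivalent to one product measure.
* **(A3)** For each value of its other parents, each witness satisfies (S) or (M) as a function of the dose.

Assumption (A1) excludes recanting districts [23] other than the witnesses themselves. Hidden confounding is otherwise allowed.

For a non-witness district $D$, let $q_D$ be the joint probability mass function of its members when their outside parents are fixed. By the factorization of Tian and Pearl [25], its value at dose $t$ is

$$q_D=\prod_{V_i\in D}P\big(V_i(t)=v_i\ \big|\ V_l(t)=v_l\text{ for }l<i,\ V_l\in V^*\big). \tag{6}$$

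For a witness, the conditional distribution functions $F_j(\cdot\mid t,x)$ given its other parents $x$ are also determined by the data. Let $\mathcal K_j(x)$ be the set of laws on $\mathbb R^{T_j}$ that have these marginals and satisfy (4), with $\rho$ computed from $F_j(\cdot\mid\cdot,x)$.

**Theorem 3.** *Under the functional model and (A1)–(A3), the identified set of the law of $Z$ consists exactly of the laws*

$$\prod_{D}q_D\ \prod_{\text{witnesses }j}\nu_j(dz_j\mid x_j), \tag{7}$$

*where each $\nu_j$ is a kernel with $\nu_j(\cdot\mid x)\in\mathcal K_j(x)$. Here $q_D$ is evaluated at $t_D$ and at the versions carried into $D$.*

The theorem describes the whole joint law. It therefore also gives the identified set of any distribution conditional on coordinates of $Z$. These may be baseline covariates, a post-treatment value $L(a')$, or a principal stratum $(L(a),L(a'))$.

For natural effects in the complete DAG on $A,L,M,Y$, put

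$$\varphi(l,l')=\sum_m E[Y\mid a,l,m]\;p(m\mid a',l').$$

**Corollary 1.** *The identified set of $E[Y(a,M(a'))]$ is the range of $\int\varphi\,dH$ over (5), with $(s,t)=(a,a')$. Suppose also that $L$ takes values in a compact interval and that $\varphi$ is $C^2$, with mixed derivative $\varphi_{12}$.*

*(a) If $\varphi_{12}$ does not change sign, the sharp bounds are attained at the two ends of (5).*

*(b) Under (S), the identified set has width at most $\frac18\|\varphi_{12}\|_\infty(\beta-\alpha)^2(a-a')^2$.*

*Proof:* The first claim is Theorem 3. For couplings $H,H'$ with the same marginals, two integrations by parts give Hoeffding's identity

$$\int\varphi\,dH-\int\varphi\,dH'=\iint\varphi_{12}\,(H-H')\,dx\,dy .$$

This proves (a). For (b), bound $|H-H'|$ by the gap between the two ends of (5). Applying the identity to $ll'$ shows that the integral of this gap is half the difference between their variances of $L(a)-L(a')$. This increment lies in an interval of length $(\beta-\alpha)|a-a'|$, so its variance is at most a quarter of that length squared. □

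Part (b) is a finite-dose relative of Hoderlein and Mammen's identification of average structural derivatives [11].

As an example, take the setting of Proposition 3 with $a'=0$ and $a=\theta\le1$. Let $M$ and $Y$ be binary, with $p(M=1\mid l)=l$ and $E[Y\mid l,m]=(1+2lm)/4$ at every dose. The natural indirect effect $E[Y(a)-Y(a,M(a'))]$ then equals $\frac14E[(L(a)-L(a'))^2]$.

In the extremal population, the increment has absolute value $\theta$ with probability $1-\theta$, and is otherwise uniform on $[-\theta,\theta]$. The identified set is therefore

$$\Big[\,0,\ \frac{\theta^2}4-\frac{\theta^3}6\,\Big].$$

Letting $\theta\to0$ shows that the constant in (b) cannot be improved. At $\theta=\frac12$ the sharp upper bound is $\frac1{24}$. Imposing the slope restriction with only the two end marginals gives $\frac1{16}$, and unrestricted couplings give $\frac1{12}$.

## 5 Sharp Bounds for Conditional PSEs

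Questions of individual fairness condition on a person's entire record [27]. For these questions we can treat any number of witnesses, at any depth.

Let $\mathcal G$ be a DAG and $\pi$ a set of causal paths from $A$. As in [14], let $\mathrm{Pa}_i^\pi$ be the parents of $V_i$ whose edge into $V_i$ lies on a path in $\pi$, and define

$$V_i(\pi,a,a')=V_i\big(\{V_j(\pi,a,a'):V_j\in\mathrm{Pa}_i^\pi\},\ \{V_j(a'):V_j\in\mathrm{Pa}_i\setminus\mathrm{Pa}_i^\pi\}\big). \tag{8}$$

The treatment contributes $a$ to the first group of arguments and $a'$ to the second. Our target is

$$\psi=E\big[h(V(\pi,a,a'))\ \big|\ V(a')=v\big],$$

where $h$ is coordinatewise nondecreasing. In a randomized study, the conditioning event corresponds to the factual record $A=a',V=v$.

Assume that $T$ is finite, that $V_i\in\{0,\dots,n_i\}$, and that the data are positive. Each mechanism obeys a restriction (1) on the set of all values of its parents, with $d_i$ integer or infinite. We require these restrictions to make $V_i$ nondecreasing in every non-treatment member of $\mathrm{Pa}_i^\pi$.

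> **Algorithm 1.** PS-BOUND$(h,\pi,a,a',v)$
>
> 1. For each $V_i$, compute (2) from its conditional probability table and $d_i$.
> 2. Let $s_i$ be the value of its parents in the record $(a',v)$. Compute (3) with $s=s_i$ and $S=\{v_i\}$.
> 3. Define kernels $K_i^{\rm hi}(\cdot\mid x)$ and $K_i^{\rm lo}(\cdot\mid x)$ with distribution functions $G_i^-(x,\cdot)/p(v_i\mid s_i)$ and $G_i^+(x,\cdot)/p(v_i\mid s_i)$, respectively.
> 4. From each family of kernels form a Bayesian network, fixing the parents outside $\mathrm{Pa}_i^\pi$ at their recorded values and setting $A=a$ when $A\in\mathrm{Pa}_i^\pi$.
> 5. **return** $[E^{\rm lo}h,\ E^{\rm hi}h]$.

Rounding thresholds down to integers preserves the comparabilities and the cost of a route. Thresholds outside the state space can be replaced by $\bot$ or $\top$. Steps 1–3 are therefore shortest-path computations that take time polynomial in the size of the tables. Step 5 is ordinary Bayesian network inference.

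**Theorem 4.** *Under the functional model, Algorithm 1 returns the identified set of $\psi$. The same two causal models attain its endpoints for every nondecreasing $h$.*

*Proof:* The event $V(a')=v$ is the intersection of the events $V_i(s_i)=v_i$, each of which involves one error. The errors therefore remain independent after conditioning. By (8), the conditional law of $V(\pi,a,a')$ is the network of Step 4 with kernels

$$K_i(\cdot\mid x)=\text{law of }V_i(x)\text{ given }V_i(s_i)=v_i .$$

By Theorem 1, $K_i(\cdot\mid x)$ is stochastically at most $K_i^{\rm hi}(\cdot\mid x)$ for every $x$. Since $K_i^{\rm hi}$ arises from a population, it is stochastically nondecreasing in the parents that remain random in Step 4. Generate both networks by applying quantile functions to the same independent uniform variables. Induction along the topological order shows that the first is coordinatewise at most the second. Hence $\psi\le E^{\rm hi}h$, and the lower bound is symmetric.

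For attainment, give each vertex the corresponding population from Theorem 1, independently across vertices. This preserves every conditional probability table, and so preserves the data. Mixing the upper and lower populations at each vertex moves $\psi$ continuously between the endpoints. □

## 6 Conclusion

Under monotone or bounded-slope response to a scalar dose, three elementary rules generate all constraints on the cross-world law of a real-valued variable. The identified set for two doses is an interval of distribution functions, whose lower end is given by shortest paths. This yields exact identified sets for path-specific effects on which identification algorithms fail.

Under the functional model, our sharpness results cover two-edge interventions and effects conditional on a full record. For population effects through deeper witnesses, we prove sharpness only in the weaker model described in the Supplement. We have not treated vector-valued or confounded witnesses, or estimation of the bounds.

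## References

[1] S. Arnold, I. Molchanov and J. Ziegel. Bivariate distributions with ordered marginals. *J. Multivariate Anal.*, 2020.

[2] C. Avin, I. Shpitser and J. Pearl. Identifiability of path-specific effects. *IJCAI*, 2005.

[3] J. Backhoff, M. Beiglböck, Y. Lin and A. Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.*, 2017.

[4] A. Björner and F. Brenti. *Combinatorics of Coxeter Groups*. Springer, 2005.

[5] Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.*, 1989.

[6] H. Carley. Maximum and minimum extensions of finite subcopulas. *Comm. Statist. Theory Methods*, 2002.

[7] I. Díaz. Non-agency interventions for causal mediation in the presence of intermediate confounding. *J. R. Stat. Soc. B*, 2024.

[8] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo and I. Shpitser. An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.*, 2024.

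[9] T. Ferguson. A class of symmetric bivariate uniform distributions. *Statistical Papers*, 1995.

[10] J. Heckman, J. Smith and N. Clements. Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.*, 1997.

[11] S. Hoderlein and E. Mammen. Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, 2007.

[12] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[13] W. Kim, K. Kwon, S. Kwon and S. Lee. The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics*, 2018.

[14] D. Malinsky, I. Shpitser and T. Richardson. A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*, 2019.

[15] C. Manski. Monotone treatment response. *Econometrica*, 1997.

[16] E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.

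[17] C. Miles. On the causal interpretation of randomised interventional indirect effects. *J. R. Stat. Soc. B*, 2023.

[18] C. Miles, P. Kanki, S. Meloni and E. Tchetgen Tchetgen. On partial identification of the natural indirect effect. *J. Causal Inference*, 2017.

[19] M. Nutz and R. Wang. The directional optimal transport. *Ann. Appl. Probab.*, 2022.

[20] H. Okamura and P. Seymour. Multicommodity flows in planar graphs. *J. Combin. Theory B*, 1981.

[21] J. Robins and T. Richardson. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 2010.

[22] Sharp mediation analysis with recanting witnesses. arXiv:2612.15458, 2026.

[23] I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, 2013.

[24] E. Tchetgen Tchetgen and T. VanderWeele. Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology*, 2014.

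[25] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[26] A. Tiskin. Fast distance multiplication of unit-Monge matrices. *Algorithmica*, 2015.

[27] Y. Wu, L. Zhang, X. Wu and H. Tong. PC-fairness: a unified framework for measuring causality-based fairness. *NeurIPS*, 2019.

[28] C. Zhang, Z. Geng, W. Li and P. Ding. Identifying and bounding the probability of necessity for causes of effects with ordinal outcomes. *Biometrika*, 2025.

# Supplement

## Utility Results

A *copula* is the distribution function of a pair of uniform variables on $[0,1]$. It is nondecreasing and 1-Lipschitz in each argument. A *cut set* is a set $P\subset[0,1]$ that contains $0$ and $1$ and has no accumulation point in $(0,1)$. Its *blocks* are the intervals $(r_-,r_+]$ between consecutive elements.

Given a copula $H$ and a cut set $P$, define for $r\in[r_-,r_+]$

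$$
\begin{aligned}
H^+(u,r)&=\min\{H(u,r_-)+r-r_-,\ H(u,r_+)\},\\
H^-(u,r)&=\max\{H(u,r_-),\ H(u,r_+)-(r_+-r)\},
\end{aligned}
$$

and keep the values of $H$ at $r=0,1$. These are extremal extensions of the kind studied in [6]. They have three properties.

**(U1)** Both are copulas that agree with $H$ on $[0,1]\times P$. To see this, take $(U,R)\sim H$ and condition on the block of $R$. Recouple $R$ with $U$ comonotonically for $H^+$, and countermonotonically for $H^-$.

**(U2)** If $B$ is a copula and $H(u,\cdot)\ge B(u,\cdot)$ on $P$, then $H^+(u,\cdot)\ge B(u,\cdot)$ on $[0,1]$. Indeed, $B(u,r)$ is at most both $B(u,r_-)+r-r_-$ and $B(u,r_+)$.

**(U3)** $u-H^-(u,r)=\min_{r'\in P}\{u-H(u,r')+(r'-r)^+\}$. Monotonicity and the Lipschitz property put the minimum at $r_-$ or $r_+$.

Given cut sets $P_0,\dots,P_N$, a *shuffle* is a sequence of uniform variables $R_0,\dots,R_{N+1}$ such that $R_i$ and $R_{i+1}$ lie in the same block of $P_i$ for each $i$. Put $B_0(u,r)=\min\{u,r\}$, and let $B_{i+1}=B_i^-$, formed with $P_i$. By (U3),

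$$u-B_{i+1}(u,r)=\min_{r_0\in P_0,\dots,r_i\in P_i}\Big\{(u-r_0)^++\sum_{l<i}(r_l-r_{l+1})^++(r_i-r)^+\Big\}. \tag{9}$$

**Proposition 4 (shuffles).**

*(a) Some shuffle has $(R_0,R_i)\sim B_i$ for every $i$.*

*(b) If a copula $H$ satisfies $H\ge B_{N+1}$ on $P_0\times P_N$, then there is a shuffle in which the copula of $(R_0,R_{N+1})$ agrees with $H$ on $P_0\times P_N$.*

*Proof:* Suppose copulas $H_0,\dots,H_{N+1}$ satisfy $H_0=B_0$, and $H_i=H_{i+1}$ on $[0,1]\times P_i$. Then some shuffle has $(R_0,R_i)\sim H_i$ for all $i$. Indeed, $H_i$ and $H_{i+1}$ give the same joint law to the first coordinate and the block of the second. We may therefore draw $R_{i+1}$ from its conditional law under $H_{i+1}$, given $R_0$ and the block of $R_i$. Part (a) now follows from (U1).

For (b), apply the operation $+$ to $H$ in its second argument using $P_N$, and then in its first argument using $P_0$. By (U1) and (U2), the result $H_{N+1}$ agrees with $H$ on $P_0\times P_N$ and dominates $B_{N+1}$ everywhere.

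Going backwards, let $H_i=H_{i+1}^+$, formed with $P_i$. If $H_{i+1}\ge B_{i+1}$, then $H_{i+1}\ge B_i$ on $[0,1]\times P_i$, so (U2) gives $H_i\ge B_i$. In the end $H_0\ge B_0$. Since $B_0$ is the largest copula, $H_0=B_0$, and the first paragraph applies. □

## Remaining Proofs

### Proof of Theorem 2

Necessity in (a) is Proposition 2. For the remaining claims, first fix doses $s<t$ and work on $T\cap[s,t]$.

**Step 1: Grids.** For each $n\ge1$, put $h=2^{-n}$. We choose sets of points $\Gamma_0,\dots,\Gamma_N$, with $\Gamma_0$ at dose $s$ and $\Gamma_N$ at dose $t$, that have two properties. Each union $\Gamma_i\cup\Gamma_{i+1}$ is totally ordered by $\preceq$. Each grid point belongs to a consecutive run of the $\Gamma_i$.

In case (S), rescale the dose, subtract a linear function of it from the response, and rescale the response. We may then assume $[s,t]=[0,1]$ and $[\alpha,\beta]=[-1,1]$. Take $N=2^n$ and

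$$\Gamma_i=\{(ih,jh):j\in\mathbb Z,\ j\equiv i \pmod 2\}.$$

Adjacent columns interlace, because $(ih,jh)\preceq((i\pm1)h,(j+1)h)$.

In case (M), use as thresholds the multiples of $h$ in $[-n,n]$, written $x_1<\dots<x_K$. Between consecutive doses $b<b'$, pass through the sets

$$\{(b',x_l):l\le z\}\ \cup\ \{(b,x_l):l>z\},\qquad z=0,\dots,K.$$

Consecutive unions are totally ordered, because $(b',x)\preceq(b,x)$.

In both cases, let $P_i=F(\Gamma_i)\cup\{0,1\}$, which is a cut set. Each $r_l\in P_l$ is the value of $F$ at a point of $\Gamma_l\cup\{\bot,\top\}$. Hence, for $\xi\in\Gamma_0$ and $\eta\in\Gamma_i$, every sum in (9) with $u=F(\xi)$ and $r=F(\eta)$ is the cost of a route from $\xi$ to $\eta$. Therefore

$$\rho(\xi,\eta)\le F(\xi)-B_{i+1}(F(\xi),F(\eta)). \tag{10}$$

**Step 2: From shuffles to curves.** Given a shuffle, define for $\xi\in\Gamma_i$

$$J(\xi)=1\{R_i\le F(\xi)\}=1\{R_{i+1}\le F(\xi)\}.$$

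This does not depend on $i$, by the second property of the grid. On $\Gamma_i\cup\Gamma_{i+1}$, the function $J$ is computed from the single rank $R_{i+1}$, so it is nondecreasing in $\preceq$ there.

At a grid dose $b$, let $L_n(b)$ be the least grid threshold $x$ with $J(b,x)=1$. In case (M), use $n+1$ if there is none. Then

$$P(L_n(b)\le x)=F(b,x)\qquad\text{at every grid point }(b,x). \tag{11}$$

In case (M), $J(b',x)\le J(b,x)$ for consecutive doses, so $L_n$ is nondecreasing. In case (S), $J(ih,jh)=1$ implies $J((i\pm1)h,(j+1)h)=1$. Hence $|L_n((i+1)h)-L_n(ih)|\le h$, and linear interpolation gives an admissible curve.

**Step 3: Limits.** For any choice of shuffles, the laws of $L_n$ are tight. In case (M), this follows from (11). In case (S), it follows in $C[0,1]$ from (11), the common Lipschitz bound and the Arzelà–Ascoli theorem.

Admissible curves form a closed set, so any subsequential limit $L$ is admissible. By (11), it has marginals $F$ at all doses in case (M), and at all dyadic doses in case (S). In the latter case, both $L$ and the rank-preserving population have continuous paths, so their marginals agree at every dose. Thus $L$ is a population on $T\cap[s,t]$.

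Both restrictions are preserved when curves are concatenated at a common value. Populations on adjacent dose intervals can therefore be glued, by drawing each from its conditional law given the shared endpoint. In particular, $L$ extends to $T$ by gluing on rank-preserving pieces.

**Step 4: Proof of (a).** Let $\nu$ be a law at two doses $s<t$ that satisfies (4), and let $H$ be a copula of $\nu$. By (4) and (10), $H\ge B_{N+1}$ on $P_0\times P_N$. Use the shuffle of Proposition 4(b). The distribution function of $(L_n(s),L_n(t))$ agrees with that of $\nu$ at all grid thresholds. Hence the limit has $(L(s),L(t))\sim\nu$.

For $m$ doses, first draw $(X_1,\dots,X_m)\sim\nu$. Between $t_i$ and $t_{i+1}$, draw from the population just constructed, conditionally on its endpoints being $(X_i,X_{i+1})$. Extend outside $[t_1,t_m]$ as in Step 3. Each piece retains its unconditional law, so all marginals are correct.

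**Step 5: Proof of (b).** Take $t=\max T$, assuming $s<t$, and use the shuffles of Proposition 4(a). Let $L$ be a subsequential limit, extended to $T$. Fix points $\xi=(s,x)$ and $\eta=(b,y)$ that lie on all sufficiently fine grids. By (10),

$$P(L_n(s)\le x,\ L_n(b)\le y)\le F(\xi)-\rho(\xi,\eta).$$

Take dyadic $x'>x$ and $y'>y$. The portmanteau theorem for the open quadrant below $(x',y')$, together with (11), gives

$$P(E_\xi\cap E_\eta)\le F(\xi)-\rho(\xi,\eta)+[F(s,x')-F(s,x)]+[F(b,y')-F(b,y)].$$

Letting $x'\downarrow x$ and $y'\downarrow y$ yields $c(\xi,\eta)\ge\rho(\xi,\eta)$. Proposition 2 gives equality.

For an arbitrary $\eta=(b,y)$ with $b\ge s$, choose grid points $\eta_l$ with $\eta\preceq\eta_l\preceq(b,y+1/l)$. Replacing $\eta$ by $\eta_l$ changes each of $c$ and $\rho$ by at most $F(\eta_l)-F(\eta)$, which tends to zero. The same argument, with approximating points at dose $s$, applies to $\xi$. This proves equality for all doses $b\ge s$.

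For doses below $s$, build the grid on $T\cap[\min T,s]$ and list the sets $\Gamma_i$ in reverse order. Both properties in Step 1 are preserved, so the argument applies unchanged. Glue the two halves at $s$. □

### Proof of Theorem 3

Take any model compatible with the data, and let $\nu_j(\cdot\mid x)$ be the law of $(f_j(t,x,\epsilon_j))_{t\in T_j}$.

Fix values $v$ for the non-witness variables in $V^*$, and compute the witnesses recursively with their non-witness parents set to $v$. The result depends only on the witness errors. By (A1), these are mutually independent and independent of all other errors, so the result has law $\prod_j\nu_j$.

The non-witness coordinates of $Z$ equal $v$ exactly when their mechanisms return $v$ on these inputs. Conditional on the witness errors, this event has probability $\prod_Dq_D$. Here we use independence between districts, and the fact that each district receives one dose and one version of each witness. This proves that the law of $Z$ has the form (7).

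The same argument with all doses equal factorizes $p(V^*(t))$. Marginalizing in reverse topological order gives (6), and shows that the law of $f_j(t,x,\epsilon_j)$ is $F_j(\cdot\mid t,x)$. By (A2), these equalities hold for almost every value of the parents. For a witness, one exceptional null set serves for all $t$, by finiteness of $T$ in case (M) and continuity in case (S). Null sets do not affect (7), because each kernel reads only one version of each witness, and its arguments therefore have an absolutely continuous joint law. Theorem 2 now gives $\nu_j(\cdot\mid x)\in\mathcal K_j(x)$.

Conversely, fix a compatible model, use its versions of the kernels $F_j$, and choose any kernels $\nu_j$ as in the theorem. For each $x$, Theorem 2(a) supplies a law on admissible curves with marginals $F_j(\cdot\mid t,x)$ and with law $\nu_j(\cdot\mid x)$ on $T_j$.

The set of such laws is closed and tight, hence compact. The relation between $x$ and this set is Borel, since the marginals need only be checked at countably many doses. A Borel relation between Polish spaces with nonempty compact sections has a Borel selection [12, Theorem 18.18]. We can therefore realize the selected laws as $f_j(\cdot,x,\epsilon_j)$, with $f_j$ measurable and $\epsilon_j$ a new independent uniform error.

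Replace the witness mechanisms by these and retain all other mechanisms. The factorization with equal doses, applied to $V$, shows that every $p(V(t))$ is unchanged. The law of $Z$ is the prescribed law (7). □

## A Weaker Causal Model

A deeper witness is evaluated at two random settings of its parents. Under the functional model, one law for its mechanism must serve all such pairs. Here we allow the coupling of its potential outcomes, though not their marginal laws, to depend on earlier mechanisms.

Let $\mathcal G$ be a DAG in which the dose and all variables range over compact intervals. Fix conditional distribution functions $F_i(v_i\mid x)$ that are jointly continuous, strictly increasing in $v_i$, and free of atoms. Define the rank of a unit by $R_i(x)=F_i(V_i(x)\mid x)$. For given norms $\|\cdot\|_i$, assume the following.

* **(W1)** $|R_i(x)-R_i(x')|\le\|x-x'\|_i$ for every unit.
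* **(W2)** For each $x$, the rank $R_i(x)$ is uniform and independent of the collection of all earlier mechanisms.

Condition (W1) relaxes rank preservation, and the functional model with kernels $F_i$ implies (W2).

For any $\pi$, put $Z_i=(V_i(a'),V_i(\pi,a,a'))$, with the second coordinate defined by (8). Let $X_i'$ and $X_i$ be the two settings of the parents at which $V_i$ is evaluated. They are functions of $Z_{<i}$. Put $\theta_i=\|X_i-X_i'\|_i$.

**Theorem 5.** *All models satisfying (W1) and (W2) yield the same data. A law of $Z$ arises from such a model if and only if, for every $i$ and conditionally on $Z_{<i}$, the pair*

$$\big(F_i(V_i(a')\mid X_i'),\ F_i(V_i(\pi,a,a')\mid X_i)\big)$$

*has uniform marginals and a distribution function at least $C_{\theta_i}$, almost surely.*

*Proof:* Condition on the mechanisms preceding $V_i$. By (W2), the field $R_i$ almost surely has uniform conditional marginals on a countable dense set. By (W1), it has them everywhere. Hence $p(V(t))$ factorizes with kernels $F_i$.

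Restrict $R_i$ to the segment from $X_i'$ to $X_i$, parametrized by length. Propositions 2 and 3 show that its endpoint copula is at least $C_{\theta_i}$. Averaging over the earlier mechanisms given $Z_{<i}$ proves necessity.

For sufficiency, construct the mechanisms in order. Given $Z_{<i}$, Theorem 2(a) and Proposition 3 provide a random 1-Lipschitz curve $\gamma$ on $[0,\theta_i]$ with uniform marginals and the prescribed endpoint copula. Select its law measurably as in the proof of Theorem 3, after rescaling its domain to $[0,1]$, and draw it with fresh randomness. Set

$$R_i(x)=\gamma\big(\min\{\|x-X_i'\|_i,\ \theta_i\}\big),\qquad V_i(x)=F_i^{-1}(R_i(x)\mid x).$$

This field satisfies (W1). For each $x$ it is uniform given all earlier mechanisms, which is (W2). Its values at $X_i'$ and $X_i$ have the prescribed copula. □

The constraints in Theorem 5 apply separately to each history $Z_{<i}$. Optimizing a path-specific mean over them is therefore a dynamic program, as in bicausal transport [3]. The resulting bounds are sharp in this model, and they remain valid in the functional model under (W1).
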